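# Rates of the Proximal Algorithm for Monotone Inclusions with Perturbed Right-Hand Sides: Upper and Lower Bounds without Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal algorithm for the inclusion $y\in T(x)$, where $T$ is a maximal monotone operator on a Hilbert space whose range has nonempty interior. No conditioning or upper-Lipschitz property is assumed. For constant parameters and each $\beta<(\sqrt5-1)/4$, we show that the iterates converge in norm at the rate $O(k^{-\beta})$ for a dense set of $y$ in the interior of the range. Conversely, we construct a Lipschitz monotone bijection of $\ell_2$ for which, for every $y$ and generic starting points, no exponent larger than $1/\sqrt8$ is valid. We also treat growing parameters, measuring the rate by their sum. The critical exponent is exactly $1/2$ for geometric growth and strictly smaller for polynomial growth. For constant or polynomially growing parameters, its exact value remains open.

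**Key Words.** Maximal monotone operators, proximal algorithm, upper-Lipschitz property, conditioning, variational principles.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$. The inclusion
$$y\in T(x)$$
can be solved by the proximal algorithm of Martinet (Ref. 1) and Rockafellar (Ref. 2),
$$x_k=(I+\lambda_kT)^{-1}(x_{k-1}+\lambda_ky),\qquad k=1,2,\dots \tag{1}$$
If a solution exists and the parameters $\lambda_k$ are bounded away from zero, the iterates converge weakly. The residuals tend to zero at a known rate (Ref. 3), but the iterates need not converge in norm (Ref. 4).

Rates for the iterates are usually derived from an estimate
$$\varphi\big(d(x,T^{-1}(y))\big)\le\|x^*-y\|,\qquad x^*\in T(x),\quad \|x^*-y\|\le r. \tag{2}$$
This is the upper $\varphi$-Lipschitz property of Cornejo, Jourani, and Zălinescu (Ref. 5). They proved that, for $T=\partial f$ with $f$ convex, its global form characterizes the conditioning of $f-\langle y,\cdot\rangle$. With constant parameters, a linear $\varphi$ gives linear convergence (Ref. 2). If $\varphi(t)=ct^p$ with $p>1$, the distance to the solution set is $O(k^{-1/(2p-2)})$; see Refs. 6–7.

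Since (2) is hard to verify, one may ask which rate can be secured for an arbitrary operator by an arbitrarily small change of $y$ within the interior of the range. In two cases, the rate is linear. In finite dimensions, (2) holds with linear $\varphi$ for almost every such $y$, by the theorem of Mignot (Ref. 8); see also Rockafellar (Ref. 9). For $T=\partial f$, it holds on a dense set, because the conjugate $f^*$ has a dense set of Lipschitz smooth points there (Refs. 10–11). For general operators in infinite dimensions, the continuity theorems of Kenderov (Ref. 12) and of Preiss and Zajíček (Ref. 13) give norm convergence for generic $y$, but they state no rate.

This paper treats the general case. Put $\sigma_k=\lambda_1+\dots+\lambda_k$, and suppose that $\lambda_k$ is of order $\sigma_{k-1}^{\,\nu}$, with $0\le\nu\le1$. Define
$$\beta_-(\nu)=\frac{\sqrt{5+4\nu}-1}{4},\qquad \beta_+(\nu)=\sqrt{\frac{1+\nu}{8}}. \tag{3}$$
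In Section 3, we prove that, for each $\beta<\beta_-(\nu)$, the error is $O(\sigma_k^{-\beta})$ for a dense set of $y$ in the interior of the range. In Sections 4 and 5, we construct one surjective operator on $\ell_2$ for which every exponent $\beta>\beta_+(\nu)$ fails, for all $y$ and generic starting points.

For constant parameters, the critical exponent therefore lies between $0.309$ and $0.354$. We do not close this gap. Both ends differ from what (2) suggests. We shall see that no power $p<3$ can be guaranteed in (2), so that the usual estimate cannot go beyond the exponent $1/4$. On the other hand, the critical exponent for geometrically growing parameters is $1/2$, and no polynomial growth reaches this value.

## 2. Background

Operators are identified with their graphs, and $\operatorname{ran}T$ denotes the range of $T$. We use the following standard facts (Ref. 14). Every monotone operator has a maximal monotone extension. The resolvents of a maximal monotone operator $T$ are everywhere defined, monotone, and nonexpansive, and $T^{-1}$ is locally bounded on $\operatorname{int}\operatorname{ran}T$. A continuous strongly monotone map of a Hilbert space into itself is a bijection with Lipschitz inverse. The letters $c$ and $C$, when used as constants, are positive and may change from line to line.

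**Definition 2.1.** A positive sequence $\{\lambda_k\}$ is of type $\nu\in[0,1]$ if
$$c\,\sigma_{k-1}^{\,\nu}\le\lambda_k\le C\,\sigma_{k-1}^{\,\nu},\qquad k\ge2.$$

For such a sequence,
$$\inf_k\lambda_k>0,\qquad \sigma_k\le C\sigma_{k-1},\qquad \sum_{i\le k}(\lambda_i+\lambda_i^2)\le C\sigma_k^{1+\nu}. \tag{4}$$

**Example 2.1.** Constant sequences are of type $0$. The sequence $k^s$, $s>0$, is of type $s/(1+s)$. The sequence $2^k$ is of type $1$.

For a sequence generated by (1), put $v_k=(x_{k-1}-x_k)/\lambda_k$. Then $y+v_k\in T(x_k)$ and, for every $u\in H$,
$$\|x_{k-1}-u\|^2=\|x_k-u\|^2+2\lambda_k\langle x_k-u,v_k\rangle+\lambda_k^2\|v_k\|^2. \tag{5}$$
In particular, if $\bar x\in T^{-1}(y)$, then $\|x_k-\bar x\|$ is nonincreasing and, under (4), $v_k\to0$.

## 3. Rates for a Dense Set of Right-Hand Sides: Upper Estimates

We replace (2) by a sequence of inequalities. Each says that $T$ behaves at $y$ like a strongly monotone operator, up to a small additive error and a quadratic term in the residual. They are approximate versions of statement (iv) of Theorem 5.2 in Ref. 5.

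**Proposition 3.1.** Let $T$ be maximal monotone, $0<\eta<1/2$, and $1<q<1/(2\eta)$. For every $y$ in a dense subset of $\operatorname{int}\operatorname{ran}T$, there are $r,c,C>0$, $t_0\in\,]0,1[$, and points $u_j\in H$ with the following property. Put
$$t_j=t_0^{\,q^j},\qquad d_j^2=C\,26^j\,t_j^{2\eta},\qquad \Lambda_j=C\,26^j\,t_j^{1-2\eta-4\eta^2}.$$
Then, whenever $j\ge0$, $\|v\|\le r$, and $y+v\in T(x)$,
$$\langle x-u_j,v\rangle+\Lambda_j\|v\|^2\ \ge\ c\,t_j\big(\|x-u_j\|^2-d_j^2\big). \tag{6}$$

**Proof.** Take a closed ball of radius $R\le1/2$, contained in $\operatorname{ran}T$, on which $T^{-1}$ is bounded. It suffices to find $y$ in its interior. Translating the variable $x^*$ and dilating the variable $x$ changes only the constants in (6). So we may assume that the ball is centered at $0$ and that $\|x\|\le1/2$ on
$$G=\{(x,x^*)\in T\mid \|x^*\|\le R\}.$$

*Step 1. Gauges and parameters.* Let $\alpha=1/(1+\eta)$. For $\|b\|\le1$, put
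$$g_b(h)=\min_{\tau\in\mathbb R}\big(|\tau|+\|h-\tau b\|^\alpha\big).$$
This function is even, subadditive, and continuous, and
$$g_b(\tau b)\le|\tau|,\qquad \min\{\|h\|,1\}\le g_b(h)\le\|h\|^\alpha. \tag{7}$$
Since $(|\tau|\delta)^\alpha=|\tau|^\alpha(\delta^{1/\eta})^{1-\alpha}\le|\tau|+\delta^{1/\eta}$ for $\delta\ge0$, we also have
$$g_b(h)\le2g_{b'}(h)+\|b-b'\|^{1/\eta}. \tag{8}$$
Put $L_j=26^j/R$. As $2\eta q<1$, we can choose $t_0\le R/20$ so small that
$$t_{j+1}\le t_j/20,\qquad \big(3\cdot2^{j+2}L_jt_j\big)^{1/(2\eta)}\le t_{j+1},\qquad \forall j\ge0. \tag{9}$$

*Step 2. Successive maximizations.* We construct points $(u_j,y_j)\in G$, and write
$$\Phi_j(x)=\|x\|^2-\sum_{i<j}2^{-i-2}\|x-u_i\|^2,\qquad b_j=\tfrac12\nabla\Phi_j(u_j),\qquad g_j=g_{b_j}.$$
Each $\Phi_j$ is quadratic with leading coefficient in $[1/2,1]$, and $\|b_j\|\le1$. Since $\nabla\Phi_{j+1}(u_j)=2b_j$, we have $\|b_{j+1}-b_j\|\le\|u_{j+1}-u_j\|$. We require that
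$$\Phi_j(x)\le\Phi_j(u_j)+L_j\big(t_j+g_j(x^*-y_j)\big),\qquad\forall(x,x^*)\in G, \tag{10}$$
$$\|y_j\|\le R/4+t_0+2\sum_{i<j}t_i. \tag{11}$$

Let $(u_0,y_0)$ maximize $\|x\|^2-L_0\|x^*\|$ on $G$ to within $L_0t_0$. Then (10) follows from (7). Comparison with a point of $G$ having $x^*=0$ gives (11).

Suppose that $(u_j,y_j)$ is given, and put $\hat y_j=y_j+t_jb_j$. By (9) and (11), $\|\hat y_j\|\le R/2$, so there is $(\hat u,\hat y_j)\in G$. Monotonicity gives $\langle\hat u-u_j,b_j\rangle\ge0$. By convexity,
$$\Phi_{j+1}(\hat u)\ge\Phi_{j+1}(u_j)=\Phi_j(u_j).$$
Let $(u_{j+1},y_{j+1})$ maximize
$$\Phi_{j+1}(x)-13L_j\,g_j(x^*-\hat y_j)$$
on $G$ to within $L_jt_{j+1}$. The value at this point is at least $\Phi_j(u_j)-L_jt_j$. On the other hand, (10) gives
$$\Phi_j(u_{j+1})\le\Phi_j(u_j)+L_j\big(2t_j+g_j(y_{j+1}-\hat y_j)\big).$$
Hence,
$$12L_j\,g_j(y_{j+1}-\hat y_j)+2^{-j-2}\|u_{j+1}-u_j\|^2\le3L_jt_j.$$
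By (8) and (9), it follows that
$$g_j(y_{j+1}-\hat y_j)\le t_j/4,\qquad g_j\le2g_{j+1}+t_{j+1}. \tag{12}$$
The first inequality and (7) give (11) for $j+1$. By near maximality and subadditivity,
$$\Phi_{j+1}(x)\le\Phi_{j+1}(u_{j+1})+13L_j\,g_j(x^*-y_{j+1})+L_jt_{j+1}$$
on $G$. The second inequality in (12) now gives (10) for $j+1$.

*Step 3. The limit.* Since $\|y_{j+1}-y_j\|\le2t_j$, the sequence $\{y_j\}$ converges to some $y$, with $\|y\|\le R/2$. Let $l>j$. If $g_{j+1}(y_l-y_{j+1})\le2t_{j+1}$, then (9) and (12) give
$$g_j(y_l-\hat y_j)\le t_j/4+5t_{j+1}\le t_j/2,$$
and so $g_j(y_l-y_j)\le2t_j$. By downward induction, these two estimates hold for all $j<l$. Letting $l\to\infty$, we obtain $g_j(y-y_j)\le2t_j$ and
$$y=y_j+\tau_jb_j+e_j,\qquad t_j/2\le\tau_j\le3t_j/2,\qquad \|e_j\|\le t_j^{1+\eta}. \tag{13}$$

*Step 4. Conclusion.* Let $\|v\|\le R/2$ and $y+v\in T(x)$, and put $\xi=x-u_j$. From (7) and (10),
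$$2\langle b_j,\xi\rangle+\tfrac12\|\xi\|^2\le L_j(3t_j+\|v\|^\alpha).$$
From (13) and monotonicity,
$$\langle\xi,v\rangle\ge-\tau_j\langle b_j,\xi\rangle-t_j^{1+\eta}\|\xi\|.$$
We combine these inequalities with $t_j^{1+\eta}\|\xi\|\le t_j\|\xi\|^2/16+4t_j^{1+2\eta}$ to get
$$\langle\xi,v\rangle\ge\frac{t_j}{16}\|\xi\|^2-7L_jt_j^{1+2\eta}-L_jt_j\|v\|^\alpha.$$
Distinguishing the cases $\|v\|^\alpha\le t_j^{2\eta}$ and $\|v\|^\alpha>t_j^{2\eta}$, we see that
$$\|v\|^\alpha\le t_j^{2\eta}+t_j^{-2\eta-4\eta^2}\|v\|^2.$$
This proves (6). □

**Theorem 3.1.** Let $T$ be a maximal monotone operator on a Hilbert space, with $\operatorname{int}\operatorname{ran}T\ne\emptyset$. Let $0\le\nu\le1$ and $0<\beta<\beta_-(\nu)$. Then, for every $y$ in a dense subset of $\operatorname{int}\operatorname{ran}T$, the inclusion $y\in T(x)$ has a unique solution $\bar x$, and
$$\|x_k-\bar x\|=O(\sigma_k^{-\beta})$$
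for every starting point and every parameter sequence of type $\nu$.

**Proof.** Choose $\eta,q,\beta'$ such that
$$1<q<1/(2\eta),\qquad \beta q<\beta',\qquad \beta'q<\eta<\beta_-(\nu),$$
and let $y$ be as in Proposition 3.1. Taking $v=0$ in (6) shows that every solution lies within $d_j$ of $u_j$. As $d_j\to0$, the solution $\bar x$ is unique.

The inequality $\eta<\beta_-(\nu)$ means that $4\eta^2+2\eta<1+\nu$. Thus, $\Lambda_j=o(t_j^{-\nu})$. Let $k_j$ be the first index with $\sigma_{k_j}\ge1/t_j$. For $j$ large and $k>k_j$, we have $\lambda_k\ge2\Lambda_j$ and $\|v_k\|\le r$. Then (5) and (6) give
$$(1+2c\lambda_kt_j)\big(\|x_k-u_j\|^2-d_j^2\big)_+\le\big(\|x_{k-1}-u_j\|^2-d_j^2\big)_+ .$$
By (4), $\sigma_{k_j}\le C/t_j$. So, for $j$ large,
$$\prod_{k_j<k\le k_{j+1}}(1+2c\lambda_kt_j)\ge2ct_j(\sigma_{k_{j+1}}-\sigma_{k_j})\ge c\,t_j/t_{j+1}.$$
Writing $r_j=\|x_{k_j}-\bar x\|$, we obtain
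$$r_{j+1}\le2d_j+C(t_{j+1}/t_j)^{1/2}(r_j+d_j).$$
Now, $d_j=o(t_{j+1}^{\beta'})$ and $\beta'<1/2$. Hence, $\rho_j=r_jt_j^{-\beta'}$ satisfies $\rho_{j+1}\le1+\rho_j/2$ for $j$ large, and is bounded. If $k_j\le k<k_{j+1}$, then $\sigma_k<t_j^{-q}$, and therefore
$$\|x_k-\bar x\|\le r_j\le Ct_j^{\beta'}\le C\sigma_k^{-\beta'/q}.$$
The theorem is proved. □

**Remark 3.1.** The successive maximizations follow the proofs of the variational principles of Ekeland (Ref. 15) and of Borwein and Preiss (Ref. 11). Moving in the direction of an exposing functional is the classical device of Refs. 12–13. The exponent $\beta_-$ comes from the gauges $g_b$, which penalize displacements along $b$ and across $b$ with different powers.

**Remark 3.2.** The assumption on the range cannot be dropped. If $T$ is a compact, injective, positive linear operator on $\ell_2$, then $\|(I+T)^{-k}\|=1$ for all $k$. By uniform boundedness, for no $y\in\operatorname{ran}T$ is there a rate common to all starting points.

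## 4. A Monotone Operator with Rotations and Jumps

Two configurations slow down the algorithm (1): a disc around the solution on which the operator is a rotation, and a jump of the inverse operator close to $y$. We construct an inverse operator $M$ for which the disc can be small only when a jump is close.

**Proposition 4.1.** There exist $K,C>0$, a maximal monotone operator $M$ on $\ell_2$, and a dense set $D\subset\ell_2$ such that
$$\|x\|\le C(1+\|y\|^{1/3}),\qquad\forall y\in\ell_2,\ \forall x\in M(y), \tag{14}$$
and such that, for each $y\in D$, there is $\epsilon\in[0,K]$ with the following properties.

(a) There are a point $x$, a plane $E$, and a rotation $J$ of $E$ through a right angle such that
$$x+Jh/2\in M(y+h),\qquad\forall h\in E,\ \|h\|^2\le\epsilon/2.$$

(b) If $\epsilon\le K/2$, there are $x'\in M(y)$ and $x''$ such that $K/2\le\|x'-x''\|^2\le4K$ and
$$\langle u-x'',v-y\rangle\ge-\epsilon,\qquad\forall v\in\ell_2,\ \forall u\in M(v).$$

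The proof occupies the rest of this section. We add points to the graph one at a time, staying near an explicit cubic map. Until $K$ is fixed in Lemma 4.3, all constants $C$ are absolute.

Write $\ell_2=\bigoplus_{p\ge1}E_p$, where each $E_p$ is a Euclidean plane, and let $J$ be the rotation through a right angle in each plane. In this section, $x_p$ denotes the component of $x$ in $E_p$. Put $H_n=\bigoplus_{p\le n}E_p$ and $H_\infty=\bigcup_nH_n$. Define
$$\tau_p(x)=\tfrac12\|x_p\|^2+\sum_{p'>p}\|x_{p'}\|^2,\qquad(\Gamma x)_p=\tau_p(x)\,x_p,\qquad B=I+\Gamma .$$
Each $\sqrt{\tau_p}$ is a seminorm bounded by the norm. We apply the identity
$$\sum_p s_p\Big(\tfrac12s_p+\sum_{p'>p}s_{p'}\Big)=\tfrac12\Big(\sum_ps_p\Big)^2$$
to $s_p=\|x_p\|^2-\|x'_p\|^2$, and obtain
$$\langle x-x',Bx-Bx'\rangle=\sum_p\Big(1+\frac{\tau_p(x)+\tau_p(x')}2\Big)\|x_p-x'_p\|^2+\tfrac14\big(\|x\|^2-\|x'\|^2\big)^2. \tag{15}$$
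Thus, $B$ is strongly monotone and maps each $H_n$ onto itself. Moreover, $\langle x,\Gamma x\rangle=\|x\|^4/2$ and $\|\Gamma x\|\le\|x\|^3$.

Let $\mu$ be a finitely supported probability measure on $H_\infty$, and let $\mathbb E$ denote the mean over $x'$ with law $\mu$. Put
$$x_\mu=\mathbb Ex',\qquad y_\mu=\mathbb EBx',\qquad F_\mu(x)=\mathbb E\langle x-x',Bx-Bx'\rangle,\qquad V_\mu=\tfrac12\mathbb EF_\mu(x').$$

**Lemma 4.1.** For every $x$, writing $\Delta=x-x_\mu$, one has
$$\langle \Delta,Bx-y_\mu\rangle=F_\mu(x)-V_\mu\ge\|\Delta\|^2-3V_\mu\big(\|\Delta\|+V_\mu^{1/2}\big).$$

**Proof.** The equality follows by expansion. Put $V=V_\mu$, $Z=x'-x_\mu$, $\tau'_p=\tau_p(x')$, $\bar\tau_p=\mathbb E\tau'_p$, and $s_p=\mathbb E\|Z_p\|^2$. By (15),
$$V=\sum_ps_p+\tfrac12\sum_p\mathbb E\big[(\tau'_p+\bar\tau_p)\|Z_p\|^2\big]+\tfrac14\operatorname{Var}\|x'\|^2. \tag{16}$$
Expanding $F_\mu(x)$ in the same way and discarding nonnegative terms, we get
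$$F_\mu(x)-V\ge\|\Delta\|^2-\tfrac12\sum_p(\bar\tau_p-\tau_p(x))s_p-\sum_p\mathbb E\big[\tau'_p\langle Z_p,\Delta_p\rangle\big]. \tag{17}$$
Since $\bar\tau_p^{1/2}\le\tau_p(x)^{1/2}+\|\Delta\|+V^{1/2}$, we have
$$\tfrac12(\bar\tau_p-\tau_p(x))\le\bar\tau_p^{1/2}(\|\Delta\|+V^{1/2})\le(1+\bar\tau_p/2)(\|\Delta\|+V^{1/2}).$$
By (16), the first term subtracted in (17) is at most $V(\|\Delta\|+V^{1/2})$.

As $\mathbb EZ=0$, we may replace $\tau'_p$ in the second term by $\tau'_p-\tau_p(x_\mu)$. The absolute value of this difference is at most $\|Z\|\,[2(\tau'_p+\bar\tau_p)]^{1/2}$. By (16) and the Cauchy–Schwarz inequality, the second term is at most $2V\|\Delta\|$. □

**Definition 4.1.** Let $P_{x,t}$ be the projection onto the sum of the planes $E_p$ with $\tau_p(x)>t$. Given $K>0$, a vector $a\in H_\infty$ is $\mu$-localized if
$$\|a\|\le2\sqrt K,\qquad \|P_{x,t}\,a\|\le2\sqrt K\,\frac{F_\mu(x)}{t+t^2/4},\qquad\forall x\in H_\infty,\ \forall t>0.$$

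Since $F_\mu$ is affine in $\mu$, the pairs $(\mu,a)$ with this property form a convex set.

**Lemma 4.2.** Let $a$ be $\mu$-localized.

(i) For $x\in H_\infty$, one has $|\langle a,x\rangle|\le C\sqrt{KF_\mu(x)}$ and $|\langle a,\Gamma x\rangle|\le C\sqrt K\,F_\mu(x)$.

(ii) If $\mu$ is supported in $H_{p-1}$, $e\in E_p$, and $\|a+e\|\le2\sqrt K$, then $a+e$ is $\mu$-localized.

**Proof.**

(i) The planes with $t<\tau_p(x)\le2t$ satisfy $\sum\|x_p\|^2\le4t$, as one sees by considering the first of them. Also, $x_p=0$ when $\tau_p(x)=0$. Summing over $t=2^i$, $i\in\mathbb Z$, we bound the two quantities by
$$4\sqrt K\sum_t t^{1/2}\min\{1,F_\mu(x)/t\}\qquad\text{and}\qquad8\sqrt K\,F_\mu(x)\sum_t\frac{t^{3/2}}{t+t^2/4},$$
which gives (i).

(ii) If $\tau_p(x)\le t$, then $P_{x,t}\,e=0$. Otherwise, $s=\sum_{p'\ge p}\|x_{p'}\|^2$ exceeds $t$, and (15) gives $F_\mu(x)\ge s+s^2/4$. The required inequality then follows from $\|a+e\|\le2\sqrt K$. □

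For triples $\zeta=(x,y,\pi)$ and $\zeta'=(x',y',\pi')$ in $\ell_2\times\ell_2\times\mathbb R$, put
$$[\zeta,\zeta']=\pi+\pi'-\langle x,y'\rangle-\langle x',y\rangle,\qquad\delta(\zeta)=\pi-\langle x,y\rangle .$$
The bracket is symmetric and affine in each argument, and
$$[\zeta,\zeta']=\delta(\zeta)+\delta(\zeta')+\langle x-x',y-y'\rangle. \tag{18}$$
We call $\zeta$ exact if $\delta(\zeta)=0$. We write $\hat x$ for the exact triple $(x,Bx,\langle x,Bx\rangle)$.

A *label* is a quadruple $\ell=(\mu,n,m,s)$, where $n$ and $m$ are $\mu$-localized and $s\in\mathbb R$. It determines two triples,
$$w=\mathbb E\,\widehat{x'}+(n,n,K/3),\qquad z=w-(m,0,s),$$
which depend affinely on $\ell$ and have the same second component. When $z$ is exact, we call $\ell$ exact. In that case, $z$ will be a point of the graph of $M$, and $w$ will supply the point $x''$ in (b).

We put $\ell^\circ=(\mu,n,0,0)$; both triples of this label equal $w$. For $x\in H_\infty$, the *basic label* at $x$ has $\mu$ equal to the Dirac mass at $x$, $n=m=0$, and $s=K/3$. Its triples are $z=\hat x$ and $w=\hat x+(0,0,K/3)$.

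**Definition 4.2.** Let $\mathcal L$ consist of finitely many exact labels $\ell$ and the corresponding labels $\ell^\circ$. We call $\mathcal L$ admissible if, for all $\ell,\ell'\in\mathcal L$, equal or not,
$$[z,z']\ge0, \tag{19}$$
$$[w,w']+2\max\big\{\langle n,n'\rangle,\tfrac45\langle m,m'\rangle\big\}\le2K+2[z,z']. \tag{20}$$

Because the labels $\ell^\circ$ are included, (19) also says that $[z,w']\ge0$ and $[w,w']\ge0$.

**Lemma 4.3.** If $K$ is a sufficiently small absolute constant, every member of an admissible family satisfies, for all $x\in H_\infty$,
$$[z,\hat x]\ge-K/3,\qquad[w,\hat x]+K/3\le2K+2[z,\hat x]. \tag{21}$$

**Proof.** Let $\ell$ be an exact member, and put $\epsilon=\delta(w)$ and $V=V_\mu$. By (19) and (20),
$$\epsilon\ge0,\qquad\epsilon+\|n\|^2\le K,\qquad\epsilon+\tfrac45\|m\|^2\le K. \tag{22}$$
The definition of $w$ gives
$$\epsilon=V+K/3-\mathbb E\langle n,2x'+\Gamma x'\rangle-\|n\|^2 .$$
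By Lemma 4.2(i), $V\le K+C\sqrt{KV}+C\sqrt K\,V$. Hence, $V\le CK$ for small $K$.

For $i\in\{0,1,2\}$, consider $\zeta_i=w+i(z-w)$. Its first two components are $x_\mu+a$ and $y_\mu+n$, where $a=n-im$, and $\delta(\zeta_i)=(1-i)\epsilon$. Put $\Delta=x-x_\mu$ and $Q=\langle \Delta,Bx-y_\mu\rangle$. By (18),
$$[\zeta_i,\hat x]=(1-i)\epsilon+Q-\langle \Delta,a+n\rangle+\langle a,n\rangle-\langle a,\Gamma x-\mathbb E\Gamma x'\rangle .$$
By Lemma 4.2(i), the last scalar product is at most
$$C\sqrt K\,(F_\mu(x)+2V)=C\sqrt K\,(Q+3V).$$
Using Lemma 4.1, we deduce that
$$[\zeta_i,\hat x]\ge(1-i)\epsilon+(1-C\sqrt K)\|\Delta\|^2-(\|a+n\|+CK)\|\Delta\|+\langle a,n\rangle-CK^{3/2}.$$
We minimize over $\|\Delta\|$. Since $\|a+n\|\le C\sqrt K$ and $\|a+n\|^2-4\langle a,n\rangle=i^2\|m\|^2$, we get
$$[\zeta_i,\hat x]\ge(1-i)\epsilon-i^2\|m\|^2/4-CK^{3/2}.$$
In view of (22), the three values of $i$ give
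$$[w,\hat x]\ge-CK^{3/2},\qquad[z,\hat x]\ge-\tfrac5{16}K-CK^{3/2},\qquad2[z,\hat x]-[w,\hat x]\ge-\tfrac54K-CK^{3/2}.$$
For small $K$, these imply (21) for both $\ell$ and $\ell^\circ$. □

From now on, $K$ is fixed as in Lemma 4.3.

**Lemma 4.4.** Let $\mathcal L$ be admissible and $y\in H_\infty$. There is an exact label $\ell$, whose triples have second component $y$, such that $\mathcal L\cup\{\ell,\ell^\circ\}$ is admissible.

**Proof.** If $\mathcal L$ is empty, take the basic label at $B^{-1}y$. Otherwise, choose $N$ such that $H_N$ contains $y$ and all the vectors and atoms occurring in $\mathcal L$. Let $\mathcal Z$ be the convex hull of the triples $z'$ of $\mathcal L$. Since $\langle x,Bx\rangle\ge\|x\|^4/2$ and $\|Bx\|\le\|x\|+\|x\|^3$, there is $R\ge\|B^{-1}y\|$ such that
$$[\bar z,\hat x]>0,\qquad\forall\bar z\in\mathcal Z,\ \|x\|>R. \tag{23}$$
Let $\mathcal A$ be the set of exact triples with second component $y$ in
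$$\operatorname{conv}\big(\mathcal Z\cup\{\hat x\mid x\in H_N,\ \|x\|\le R\}\big).$$
For fixed $y$, exactness is a linear condition. So, $\mathcal A$ is nonempty, compact, and convex.

We claim that, for each $\bar z=(\bar x,\bar y,\bar\pi)\in\mathcal Z$, some $z\in\mathcal A$ satisfies $[z,\bar z]\ge0$. Note that $[\bar z,\bar z]\ge0$, by (19). For $0<\theta\le1$, put
$$x^\theta=B^{-1}\big(\bar y+(y-\bar y)/\theta\big),\qquad f(\theta)=(1-\theta)[\bar z,\bar z]+2\theta[\bar z,\widehat{x^\theta}].$$
If $f(1)\ge0$, take $z=\widehat{x^1}$. Otherwise, $y\ne\bar y$ by (18). Then $\|x^\theta\|\to\infty$ as $\theta\to0$, and $f(\theta)>0$ for small $\theta$, by (23). Thus, $f(\theta)=0$ for some $\theta\in\,]0,1[$, and (23) shows that $\|x^\theta\|\le R$ for this $\theta$. The triple $z=(1-\theta)\bar z+\theta\widehat{x^\theta}$ has second component $y$, and
$$[z,z]=(1-\theta)f(\theta)=0,\qquad[z,\bar z]=\tfrac12(1-\theta)[\bar z,\bar z]\ge0.$$
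This proves the claim.

By the minimax theorem for a biaffine function on two compact convex sets, a single $z\in\mathcal A$ satisfies $[z,\bar z]\ge0$ for all $\bar z\in\mathcal Z$. This $z$ is the triple of a convex combination $\ell$ of members of $\mathcal L$ and of basic labels.

It remains to check admissibility. By (19), (21), and the monotonicity of $B$, the triple $w$ of $\ell$ satisfies $[w,z']\ge0$ for all $\ell'\in\mathcal L$, and $[w,w]\ge0$. Also, $[z,w]=\delta(w)\ge0$. So, (19) holds in the enlarged family.

Finally, consider the collection formed by $\mathcal L$, the basic labels, and their images under $\circ$. By (21) and the monotonicity of $B$, any two of its members satisfy (20). Since (20) is a pair of biaffine inequalities, it holds on the convex hull of this collection, which contains $\ell$ and $\ell^\circ$. □

**Lemma 4.5.** Let $\ell=(\mu,n,m,s)$ be an exact member of an admissible family $\mathcal L$, and put $\epsilon=\delta(w)$. Suppose that all the vectors and atoms occurring in $\mathcal L$ lie in $H_{p-1}$, and let $e_0\in E_p$ be a unit vector. Then $\mathcal L$ remains admissible after adding either of the following, together with the images under $\circ$:

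(i) the four labels
$$\ell_e=\big(\mu,\ n+\sqrt\epsilon\,e,\ m+\sqrt\epsilon\,(e-Je/2),\ s\big),\qquad e\in\{\pm e_0,\pm Je_0\};$$

(ii) if $\epsilon\le K/2$, the label $(\mu,n,m+\kappa e_0,s)$, where $\|m\|^2+\kappa^2=\max\{\|m\|^2,K/2\}$.

**Proof.** By (22) and Lemma 4.2(ii), the new quadruples are labels. The added vectors are orthogonal to $H_{p-1}$. So, (19) and (20) for a new and an old label reduce to the same inequalities for $\ell$ or $\ell^\circ$. Only pairs of new labels have to be examined.

In case (i), we have
$$z_e=z+\sqrt\epsilon\,(Je/2,e,0),\qquad w_e=w+\sqrt\epsilon\,(e,e,0).$$
It follows that
$$[z_e,z_{e'}]=0,\qquad[w_e,w_{e'}]=2\epsilon\big(1-\langle e,e'\rangle\big),\qquad[z_e,w_{e'}]=\epsilon\big(1-\langle e,e'\rangle-\tfrac12\langle Je,e'\rangle\big).$$
Thus, the labels $\ell_e$ are exact and (19) holds. Moreover,
$$[w_e,w_{e'}]+2\langle n_e,n_{e'}\rangle=2\epsilon+2\|n\|^2\le2K,$$
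$$[w_e,w_{e'}]+\tfrac85\langle m_e,m_{e'}\rangle=2\epsilon+\tfrac85\|m\|^2\le2K.$$
This proves (20) for $\ell_e$ and $\ell_{e'}$. When at least one of the two labels carries $\circ$, we must also check (20) with the maximum replaced by $0$. If $e'\ne-e$, then $[w_e,w_{e'}]\le2K$. If $e'=-e$, then $[w_e,w_{e'}]=2[z_e,w_{e'}]$. The inequality follows in both cases.

In case (ii), no bracket changes. The only new condition is $\epsilon+\frac45\max\{\|m\|^2,K/2\}\le K$, which holds. □

**Proof of Proposition 4.1.** Let $D\subset H_\infty$ be countable and dense. Start from the empty family. For each $y\in D$ in turn, apply Lemma 4.4. To the label obtained, apply Lemma 4.5(i) and then, if $\epsilon\le K/2$, Lemma 4.5(ii) with a further plane.

Let $\mathcal Z$ be the convex hull of all the triples so produced. By (19), the bracket is nonnegative on $\mathcal Z\times\mathcal Z$. Hence, the exact triples $(x,y,\pi)\in\mathcal Z$ define a monotone operator $y\mapsto x$. Let $M$ be a maximal monotone extension of it.

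If an exact triple $(x,y,\pi)$ has bracket at least $-K/3$ with $\widehat{x/2}$, then (18) gives
$$\|x\|^4/32\le\|x\|\,\|y\|/2+K/3. \tag{24}$$
By (21), this applies to all exact triples of $\mathcal Z$.

Now let $\zeta=(x^0,y^0,\pi^0)$ have nonnegative bracket with all of $\mathcal Z$. We show that
$$\delta(\zeta)+\langle x^0-u,y^0-v\rangle\ge0,\qquad\forall v\in\ell_2,\ \forall u\in M(v). \tag{25}$$
Choose exact triples $(u^i,v^i,\pi^i)\in\mathcal Z$ with $v^i=v+(y^0-v)/i+o(1/i)$. By (24), $\{u^i\}$ is bounded. The monotonicity of $M$ and the assumption on $\zeta$ give, respectively,
$$\langle u^i-u,y^0-v\rangle\ge-o(1),\qquad\delta(\zeta)+\langle x^0-u^i,y^0-v\rangle\ge-o(1).$$
Adding these inequalities proves (25).

Apply (25) to $\zeta=\hat x+(0,0,K/3)$, with $x\in H_\infty$, and extend the result to all $x$ by continuity. Then (24) holds on the whole graph of $M$, which gives (14).

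Finally, let $y\in D$, and let $\ell$ and $\epsilon$ be the associated label and number. The convex hull of the four triples $z_e$ contains the exact triples $z+(Jh/2,h,0)$, for $h\in E_p$ and $\|h\|^2\le\epsilon/2$. This is (a). If $\epsilon\le K/2$, let $x'$ and $x''$ be the first components of the triples $z$ and $w$ of the label in Lemma 4.5(ii). Then (25), with $\zeta=w$, gives (b). □

**Remark 4.1.** Convex hulls of triples $(x,y,\langle x,y\rangle)$ belong to the theory initiated by Fitzpatrick (Ref. 16). The inequality in (b) says that $x''$ lies in the $\epsilon$-enlargement of $M$ at $y$ (Ref. 17). Lemma 4.4 is an extension argument of the Debrunner–Flor type (Ref. 18), arranged so that (20) is preserved.

## 5. Rates for Arbitrary Right-Hand Sides: Lower Estimates

Let $M$ be given by Proposition 4.1. For $0<a<1$, put
$$M_a(y)=aM(y/a^3),\qquad S_a=(I+M_a)^{-1},\qquad T_a=S_a+a^8I.$$
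Then $T_a$ is a strongly monotone bijection of $\ell_2$, with Lipschitz constant at most $2$. By (14), $\|x\|\le C(1+\|S_ax\|)$, uniformly in $a$. Hence, there is $a_0\in\,]0,1[$ such that
$$\|T_a^{-1}y\|\le C(1+\|y\|),\qquad\forall y\in\ell_2,\ \forall a\le a_0. \tag{26}$$

**Lemma 5.1.** Let $\{\lambda_k\}$ be of type $\nu$, and write $\beta_+=\beta_+(\nu)$. There are $c,C>0$ with the following property. For all small $a$ and all $y$ with $\|y\|\le a^{-1/2}$, there are a starting point $x_0$ and an index $N$ such that the algorithm (1) for $T_a$ satisfies
$$\|x_0\|\le C(1+\|y\|),\qquad\sigma_N\ge ca^{-2},\qquad\|x_N-T_a^{-1}y\|\ge c\,\sigma_N^{-\beta_+}.$$

**Proof.** Put $\bar x=T_a^{-1}y$, and choose $y'\in a^3D$ within $a^7$ of $y-a^8\bar x$. Let $\epsilon$ be the number associated with $y'/a^3$ in Proposition 4.1, and put
$$\epsilon_a=(K/2)\,a^{1/\beta_+-2}\le K/2.$$
We first consider the algorithm for $S_a$ with right-hand side $y'$. We shall find two of its sequences, starting in a ball of radius $C(1+\|y\|)$ about $0$, and an index $N$ with $ca^{-2}\le\sigma_N\le a^{-4}$, such that their $N$th terms are at least $c\sigma_N^{-\beta_+}$ apart.

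*Case 1: $\epsilon\le\epsilon_a$.* Let $x',x''$ be as in (b). The sequence starting at $y'+ax'$ is constant. Start the second sequence at $u=y'+ax''$. Since $x_k-y'-v_k\in M_a(y'+v_k)$, property (b) gives
$$\langle x_k-u,v_k\rangle\ge-a^4\epsilon.$$
By (5), $\|x_k-u\|^2\le2\sigma_ka^4\epsilon$. Let $N$ be the last index with $\sigma_N\le a^{-1/\beta_+}/8$. Then $\|x_N-u\|\le a\sqrt{K/8}$, so the two $N$th terms are at least $a\sqrt{K/8}$ apart. By (4), $\sigma_N\ge ca^{-1/\beta_+}$, which gives the assertion.

*Case 2: $\epsilon>\epsilon_a$.* Let $x,E,J$ be as in (a), and put $u=y'+ax$. Identify $E$ with $\mathbb C$ and $J$ with multiplication by $\mathrm i$. Property (a) gives
$$S_a(u+h)=y'+\theta h,\qquad\theta=\frac{2a^2}{2a^2+\mathrm i},\qquad\forall h\in E,\ |h|\le a\sqrt{\epsilon/8}.$$
The sequence starting at $u$ is constant. The one starting at $u+h$, with $|h|=a\sqrt{\epsilon/8}$, is
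$$x_k=u+h\prod_{j\le k}(1+\lambda_j\theta)^{-1},$$
and
$$1\le|1+\lambda_j\theta|^2\le1+4a^4(2\lambda_j+\lambda_j^2).$$
Let $N$ be the last index with $\sigma_N\le a^{-4/(1+\nu)}$. By (4),
$$\|x_N-u\|\ge ca\sqrt{\epsilon_a}\ge ca^{1/(2\beta_+)}\ge c\,\sigma_N^{-\beta_+}.$$
The last inequality uses $\sigma_N\ge ca^{-4/(1+\nu)}$ and $8\beta_+^2=1+\nu$.

We now return to $T_a$ and $y$, with either of the two starting points. For small $a$, we have $\|x_k-\bar x\|\le\|x_0-\bar x\|\le1/a$. The iteration can be written as
$$x_{k-1}-\lambda_kr_k=x_k+\lambda_k(S_ax_k-y'),\qquad r_k=a^8x_k+y'-y,$$
where $\|r_k\|\le2a^7$. Since resolvents are nonexpansive, $x_N$ differs from the corresponding iterate for $S_a$ by at most $2a^7\sigma_N\le2a^3$. But $\sigma_N^{-\beta_+}\ge a^2$. So, for small $a$, the two $N$th iterates for $T_a$ are still at least $c\sigma_N^{-\beta_+}$ apart. One of them lies at least half this distance from $\bar x$. □

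**Theorem 5.1.** There is a monotone Lipschitz bijection $T$ of $\ell_2$, whose inverse is bounded on bounded sets, with the following property. Let $y\in\ell_2$ and $0\le\nu\le1$, and let $\{\lambda_k\}$ be of type $\nu$. Then, for every $x_0$ in a dense $G_\delta$ subset of $\ell_2$, the sequence (1) satisfies
$$\limsup_{k\to\infty}\ \sigma_k^{\beta}\,\|x_k-T^{-1}y\|=\infty,\qquad\forall\beta>\beta_+(\nu).$$

**Proof.** Identify $\ell_2$ with the Hilbert sum of countably many copies of itself, and write $x=(x^{(n)})_{n\ge1}$. Put $a_n=2^{-n^2}a_0$ and
$$(Tx)^{(n)}=2^{-n}\,T_{a_n}\big(2^nx^{(n)}\big).$$
By (26), the blockwise solution $\bar x$ of $T\bar x=y$ satisfies $\|\bar x^{(n)}\|\le C(2^{-n}+\|y^{(n)}\|)$. Thus, $\|\bar x\|\le C(1+\|y\|)$. As every block is monotone and $2$-Lipschitz, $T$ is a well-defined monotone Lipschitz bijection. In particular, it is maximal monotone.

The algorithm acts on each block separately. For $n$ large, $\|2^ny^{(n)}\|\le a_n^{-1/2}$. Lemma 5.1 then gives an index $N_n$, with $\sigma_{N_n}\ge ca_n^{-2}$, and a starting value $\xi^{(n)}$ for the $n$th block, with $\|\xi^{(n)}\|\le C(2^{-n}+\|y^{(n)}\|)$.

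The points $x_0$ such that $x_0^{(n)}=\xi^{(n)}$ for all large $n$ form a dense subset of $\ell_2$. For each of them and each $\beta>\beta_+(\nu)$,
$$\sigma_{N_n}^\beta\|x_{N_n}-\bar x\|\ge c\,2^{-n}\sigma_{N_n}^{\beta-\beta_+(\nu)}\longrightarrow\infty .$$
Since $x_k$ depends continuously on $x_0$, the set of $x_0$ for which $\sup_k\sigma_k^\beta\|x_k-\bar x\|=\infty$ is a $G_\delta$ set. It remains to intersect these sets over the rational $\beta>\beta_+(\nu)$. □

**Corollary 5.1.** Let $\beta^*(\nu)$ be the supremum of the exponents $\beta$ for which the conclusion of Theorem 3.1 holds for every maximal monotone operator on $\ell_2$ whose range has nonempty interior. Then
$$\frac{\sqrt{5+4\nu}-1}4\le\beta^*(\nu)\le\sqrt{\frac{1+\nu}8}.$$
In particular, $\beta^*(1)=1/2$, and $1/4<\beta^*(\nu)<1/2$ for $0\le\nu<1$.

**Proof.** This follows from Theorems 3.1 and 5.1. □

We end by comparing these rates with those that come from the upper $\varphi$-Lipschitz property.

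**Remark 5.1.** The operator of Theorem 5.1 does not satisfy (2) with $\varphi(t)=ct^p$, $p<3$, at any $y$. Indeed, suppose that it does. As $T^{-1}$ is locally bounded, we may assume that $p>1$. Take $\lambda_k=2^k$, and put $r_k=\|x_k-\bar x\|$. Then (2) and (5) give
$$r_k^p\le C\,2^{-k}r_{k-1} \tag{27}$$
for large $k$. Hence, $\rho_k=2^{k/(p-1)}r_k$ satisfies $\rho_k^p\le C\rho_{k-1}$ and is bounded. This contradicts Theorem 5.1, because $1/(p-1)>1/2$.

Thus, the estimate $O(k^{-1/(2p-2)})$ of Refs. 6–7 cannot give an exponent above $1/4$ for all operators. Theorem 3.1 goes beyond this value.

**Remark 5.2.** Proposition 3.1 gives (2) with $\varphi(t)=ct^p$, for any fixed $p>3$, on a dense subset of $\operatorname{int}\operatorname{ran}T$. Indeed, if $t_{j+1}^{1+\eta}<\|v\|\le t_j^{1+\eta}$, then (6) yields
$$\|x-\bar x\|\le Cd_j\le C\,26^{j/2}\,\|v\|^{\eta/(q(1+\eta))},$$
and it suffices to take $\eta$ close to $1/2$.

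At such a $y$, apply the Halpern iteration to the nonexpansive map $A(x)=(I+T)^{-1}(x+y)$. After $N$ steps from $z_0$, one has $\|z_N-Az_N\|\le2\|z_0-\bar x\|/(N+1)$; see Ref. 19. Restart from $Az_N$, with $N=2^k$ in the $k$th round, in the spirit of Ref. 20. The errors at the ends of the rounds satisfy (27). The error after $n$ evaluations of $A$ is therefore $O(n^{-1/(p-1)})$.

So, every exponent below $1/2$ can be reached on a dense set using only resolvents with unit parameter. By Theorem 5.1, there is an operator for which the proximal algorithm with unit parameter cannot guarantee an exponent above $1/\sqrt8$ at even one right-hand side.
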